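# Least Favorable Priors for a Difference of MMSEs: Single Crossing Beyond Degraded Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies a problem posed by Dytso, Bustin, Poor and Shamai: under a covariance constraint, maximize the minimum mean square error (MMSE) at one vector Gaussian receiver minus a multiple of the MMSE at a second. The aim is a single crossing point property that does not require the second receiver to be degraded.**

**For parallel channels with a diagonal covariance constraint, the tradeoff between the two MMSEs is determined exactly in the long-block limit. Single crossing can fail, and the largest total amount by which it fails is the secrecy capacity of the second receiver against the first.**

**For general non-degraded MIMO pairs, a finite-dimensional min–max formula is shown to be a lower bound on the long-block optimum. It is exact if the first channel has full column rank and the second is not much weaker in any direction, or if the multiple is small. Both conditions are explicit. A two-antenna example shows that the formula is not always exact, because non-Gaussian codebooks can do strictly better. Finally, an integrated form of single crossing is proved for every pair of channels. It gives the capacity of the MIMO channel under an MMSE disturbance constraint.**

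## I. Introduction

Two receivers observe a random vector $X\in\mathbb R^d$ through $Y_1=HX+Z_1$ and $Y_2=H_0X+Z_2$, where the noises are standard Gaussian. In their study of least favorable priors, Dytso, Bustin, Poor and Shamai [1, Secs. V–VI] posed the problem

$$\sup_{\operatorname{Cov}(X)\preceq S}\ \big(\operatorname{mmse}(X|Y_1)-\lambda\operatorname{mmse}(X|Y_2)\big),\qquad \lambda\ge0. \tag{1}$$

Their motivation was the *single crossing point property* [3]. In the scalar case, suppose that a Gaussian prior has the same MMSE as $X$ at the weaker receiver. The property says that its MMSE at the stronger receiver is at least that of $X$. Together with the I-MMSE relationship [2], this yields converses for several Gaussian networks. Two MIMO receivers, however, usually cannot be ranked.

We study (1) over $n$ uses of the two channels. Our upper bounds hold for every $n$, including $n=1$, and the matching priors are found as $n\to\infty$. These priors are codes. Receiver 2 uses the directions in which it is stronger to decode information that stays hidden from receiver 1, including information about the directions in which receiver 1 is stronger.

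### A. Past Work

Single crossing was proved for scalar channels in [3], and for parallel channels along increasing paths of gains in [4]. Fisher information versions for ordered MIMO channels appear in [5]. All of these compare a channel with a degraded version of itself.

The MMSE of scalar broadcast and wiretap codes was analyzed in [9], [10]. Capacity under an MMSE disturbance constraint was found for scalar channels in [9], and finite block lengths were studied in [11]. The vector problem with a mutual information disturbance constraint was solved in [12].

We borrow three techniques: channel enhancement [6], random superposition coding [15], and Hermite perturbations of a Gaussian input [13]. A related obstruction caused by noncommuting matrices was found in [14] for a vector form of Costa's entropy power inequality.

### B. Outline and Paper Contributions

1) Section II collects the facts about ordered channels that we need.
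2) Section III shows that, for $\lambda>0$, a nondegenerate Gaussian prior can solve (1) only if receiver 2 is degraded.
3) Section IV gives crossing inequalities for arbitrary pairs (Theorems 1 and 2) and the MIMO capacity under an MMSE disturbance constraint (Corollary 1).
4) Section V treats the long-block limit of (1) when receiver 2 is not degraded:
   - Theorem 3 shows that the value is at least a finite-dimensional quantity $V_G$;
   - Theorem 4 determines the whole tradeoff for parallel channels with diagonal $S$;
   - Theorem 5 shows that the value equals $V_G$ under either of two explicit conditions, which allow noncommuting channels; and
   - Theorem 6 gives a pair for which the value exceeds $V_G$.
5) Section VI concludes and states what remains open.

### C. Notation

- Logarithms are natural, $x^+=\max(x,0)$, and $\preceq$ is the positive semidefinite order. The matrix $S\succ0$ is fixed.
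- An input of length $n$ is $X=(X_1,\dots,X_n)$ with $X_t\in\mathbb R^d$. The set $\mathcal M_n$ consists of the priors with $\operatorname{Cov}(X)\preceq I_n\otimes S$.
- For $K\succeq0$, let $Y_K=(K^{1/2}X_t+Z_t)_{t\le n}$ and
$$E(K)=\frac1n\sum_{t}\mathbb E[\operatorname{Cov}(X_t|Y_K)],\qquad J(K)=\frac2n I(X;Y_K).$$
- The two receivers are equivalent to $Y_{K_1}$ and $Y_{K_2}$, where $K_1=H^TH$ and $K_2=H_0^TH_0$. We write $D=K_1-K_2$ and $E_j=E(K_j)$. Receiver 2 is *degraded* if $K_2\preceq K_1$.
- For weights $A_1,A_2\succeq0$, let
$$V_n=\sup_{\mathcal M_n}\big(\operatorname{tr}A_1E_1-\operatorname{tr}A_2E_2\big),\qquad V=\sup_nV_n .$$
Problem (1) is $V_1$ with $A_1=I$ and $A_2=\lambda I$. Concatenating independent inputs shows that $nV_n$ is superadditive, so $V=\lim V_n$.

All upper bounds below use the covariance constraint only through $E(0)\preceq S$.

## II. The MMSE Matrix

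### A. Gaussian Inputs

Define
$$e(B,K)=(I+BK)^{-1}B,\qquad G(B,K)=\log\det(I+BK),\qquad \Omega(B,K)=K(I+BK)^{-1}.$$
An i.i.d. $\mathcal N(0,B)$ input has $E(K)=e(B,K)$ and $J(K)=G(B,K)$. We abbreviate $e_j(B)=e(B,K_j)$ and $\Omega_j(B)=\Omega(B,K_j)$, and set
$$g(B)=G(B,K_2)-G(B,K_1).$$

Matrix multiplication gives, with $\Omega=\Omega(B,K)$,
$$G(B,K')-G(B,K)=\log\det\big(I+e(B,K)(K'-K)\big),\qquad e(B,K')=e\big(e(B,K),K'-K\big), \tag{2}$$
$$G(B',K)-G(B,K)=\log\det\big(I+(B'-B)\Omega\big),\qquad \Omega(B',K)=\Omega\big(I+(B'-B)\Omega\big)^{-1}. \tag{3}$$

We also use the following elementary facts.

1) The map $B\mapsto e(B,K)$ is operator concave. It is an order isomorphism from the positive semidefinite cone onto $\{E\succeq0:K^{1/2}EK^{1/2}\prec I\}$. For invertible $B$ this follows from $e=(B^{-1}+K)^{-1}$, and in general by continuity. Since $\Omega(B,K)=e(K,B)$, the corresponding statement holds for $K\mapsto\Omega(B,K)$.
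2) If $K'\succeq K\succeq0$, then $B\mapsto G(B,K')-G(B,K)$ is concave. This follows from (2) and fact 1.
3) We have $\nabla_BG=\Omega$ and $\mathrm de=T\,\mathrm dB\,T^T$, where $T=(I+BK)^{-1}$.
4) With $T=(I+BK_1)^{-1}$,
$$\Omega_1(B)=T^T(K_1+K_1BK_1)T,\qquad \Omega_1(B)-\Omega_2(B)=T^T\big(D+De_2(B)D\big)T. \tag{4}$$

Let $\phi_1,\dots,\phi_d$ be the eigenvalues of $(I+SK_1)^{-1}(I+SK_2)$, and define
$$C_s=\frac12\sum_i(\log\phi_i)^+ . \tag{5}$$
This is the secrecy capacity when receiver 2 is legitimate and receiver 1 eavesdrops [8]. We use only the formula. It is positive exactly when $K_2\not\preceq K_1$.

### B. Ordered Channels

The next lemma is the ordered form of single crossing, in the spirit of [3]–[5]. We include a proof for completeness.

**Lemma 1.** *Let $0\preceq K\preceq K'$ and $\Delta=K'-K$. For every input with finite second moments,*
$$E(K')\preceq e(E(K),\Delta), \tag{6}$$
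$$-\log\det\big(I-E(K')\Delta\big)\le J(K')-J(K)\le\log\det\big(I+E(K)\Delta\big). \tag{7}$$

*Proof:* Observing $Y_{K'}$ is equivalent to observing $Y_K$ and $Y_\Delta$ with independent noises. Put $\tilde X_t=X_t-\mathbb E[X_t|Y_K]$. The receiver can form $\Delta^{1/2}\tilde X_t+Z_t$, and the average covariance of the $\tilde X_t$ is $E(K)$. Applying at each $t$ the linear filter matched to $E(K)$ proves (6). The Gaussian maximum entropy bound and concavity of $\log\det$ prove the upper bound in (7).

For the lower bound, let $w_i(s)$ be the ordered eigenvalues of $\Delta^{1/2}E(K+s\Delta)\Delta^{1/2}$. By (6),
$$w_i(1)\le\frac{w_i(s)}{1+(1-s)w_i(s)} .$$
Hence $w_i(1)<1$ and $w_i(s)\ge w_i(1)/(1-(1-s)w_i(1))$. The I-MMSE relationship, applied conditionally on $Y_K$, gives
$$J(K')-J(K)=\sum_i\int_0^1w_i(s)\,\mathrm ds\ge-\sum_i\log(1-w_i(1)).\qquad∎$$

Since $E(0)\preceq S$, the lemma and (2) imply, for $K\preceq K'$,
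$$E(K)\preceq e(S,K),\qquad J(K')-J(K)\le G(S,K')-G(S,K). \tag{8}$$

The degraded case of (1) follows at once. Write $E_2=e_2(B)$ with $0\preceq B\preceq S$. If $K_2\preceq K_1$, then (6) and (2) give $E_1\preceq e_1(B)$. An i.i.d. Gaussian prior is therefore optimal for every $n$.

## III. Local Behavior of the MMSE at a Gaussian Prior

In this section $n=1$, and expectations are taken under $X\sim\mathcal N(0,I)$. Call $f$ *admissible* if it is bounded and orthogonal to all polynomials of degree at most two. For small $\varepsilon$, the prior $P_\varepsilon=(1+\varepsilon f)\,\mathcal N(0,I)$ then has mean zero and identity covariance.

**Lemma 2.** (Second Variation.) *For admissible $f$, the prior $P_\varepsilon$ satisfies*
$$G(I,K)-J(K)=\varepsilon^2q_K(f)+o(\varepsilon^2),\qquad \operatorname{tr}A\big(e(I,K)-E(K)\big)=\varepsilon^2q_{K,A}(f)+o(\varepsilon^2),$$
*where the quadratic forms $q_K$ and $q_{K,A}$ are continuous on $L^2$.*

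*Let $f$ be the Hermite polynomial associated with a symmetric $k$-tensor $F$, normalized so that $\|f\|=\|F\|$. With $\rho=K(I+K)^{-1}$ and $a=(I-\rho)A(I-\rho)$,*
$$q_K(f)=\langle F,\rho^{\otimes k}F\rangle,\qquad q_{K,A}(f)=k\langle F,(a\otimes\rho^{\otimes(k-1)})F\rangle. \tag{9}$$
*If $k\ge3$, this polynomial is an $L^2$ limit of admissible functions.*

*Proof:* Write $Y=Y_K$. The output likelihood ratio is $1+\varepsilon\mathbb E[f|Y]$. Second moments are unchanged, so $G(I,K)-J(K)$ is twice the relative entropy between the two output laws. This gives $q_K(f)=\mathbb E[\mathbb E[f|Y]^2]$.

The conditional mean under $P_\varepsilon$ differs from the Gaussian one by $\varepsilon c(Y)/(1+\varepsilon\mathbb E[f|Y])$, where $c(Y)=\operatorname{Cov}(X,f|Y)$. The Gaussian estimator is linear, so its error matrix is still $e(I,K)$. The orthogonality principle then gives $q_{K,A}(f)=\mathbb E[c^TAc]$. Both forms are bounded on $L^2$ by the Cauchy–Schwarz inequality.

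For a polynomial, Gaussian integration by parts gives $c(Y)=(I-\rho)\mathbb E[\nabla f|Y]$. Two conditionally independent copies of $X$ given $Y$ have cross-covariance $\rho$, so Mehler's formula yields (9).

For the last claim, truncate the polynomial. Then cancel its small moments of degree at most two using a fixed finite family of bounded functions. ∎

**Proposition 1.** *If $K_2\not\preceq K_1$ and $A_2\succ0$, then no Gaussian prior with nonsingular covariance attains $V_n$, for any $n$.*

*Proof:* Treat the block as one letter of dimension $nd$, and change variables so that the prior is standard Gaussian. Let $\rho_j$ and $a_j$ be the matrices of Lemma 2 for receiver $j$. Then $\rho_2\not\preceq\rho_1$, so some $v$ satisfies $v^T\rho_2v>v^T\rho_1v$. For $F=v^{\otimes k}$, the second variation of the objective is
$$k(v^Ta_2v)(v^T\rho_2v)^{k-1}-k(v^Ta_1v)(v^T\rho_1v)^{k-1}.$$
This is positive for large $k$. An admissible approximation therefore increases the objective without changing the covariance. ∎

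## IV. Single Crossing for Arbitrary Pairs

### A. The Crossing Inequality

**Theorem 1.** *Let $K_-,K',K_+\succeq0$ satisfy*
$$K_-\preceq K_1\preceq K_+,\qquad K_-\preceq K'\preceq K_+,\qquad K_2\preceq K'.$$
*Define*
$$\varphi(E)=-\log\det\big(I-E(K_1-K_-)\big),\qquad \psi(E)=G(E,K_+-K_2)-G(E,K'-K_2).$$
*Then $\varphi$ is convex, $\psi$ is concave, and every prior in $\mathcal M_n$ satisfies*
$$\varphi(E_1)\le\psi(E_2)+G(S,K')-G(S,K_-). \tag{10}$$

*Proof:* Convexity of $\varphi$ follows from concavity of $\log\det$. Concavity of $\psi$ is fact 2 of Section II-A. Next,
$$\begin{aligned}
\varphi(E_1)&\overset{a)}\le J(K_1)-J(K_-)\\
&\overset{b)}\le[J(K_+)-J(K')]+[J(K')-J(K_-)]\\
&\overset{c)}\le G\big(E(K'),K_+-K'\big)+G(S,K')-G(S,K_-)\\
&\overset{d)}\le\psi(E_2)+G(S,K')-G(S,K_-),
\end{aligned}$$
where a) is the lower bound in (7); b) uses $K_1\preceq K_+$; c) uses (7) and (8); and d) uses $E(K')\preceq e(E_2,K'-K_2)$ and (2). ∎

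### B. The Integrated Form

**Theorem 2.** *Let $K_1,K_2\succeq0$ be arbitrary. For a prior in $\mathcal M_n$, let $\nu_i$ be the eigenvalues of $E_2D$. There is a matrix $B$ with $0\preceq B\preceq S$ and $e_2(B)\preceq E_2$ such that*
$$J(K_1)-J(K_2)\le\sum_i\log(1+\nu_i^+)=G(B,K_1)-G(B,K_2). \tag{11}$$

*Proof:* For $E\succ E_2$, set
$$K_+=K_2+E^{-1/2}(E^{1/2}DE^{1/2})^+E^{-1/2},$$
where the superscript $+$ denotes the positive part of a symmetric matrix. This matrix dominates $K_1$ and $K_2$. By (7),
$$J(K_1)-J(K_2)\le J(K_+)-J(K_2)\le\log\det\big(I+(E^{1/2}DE^{1/2})^+\big).$$
Letting $E\downarrow E_2$ proves the inequality in (11).

Let $\Pi$ project onto the positive eigenspace of $E_2^{1/2}DE_2^{1/2}$. Since $E_2^{1/2}\Pi E_2^{1/2}\preceq E_2\preceq e_2(S)$, this matrix equals $e_2(B)$ for some $0\preceq B\preceq S$. The equality in (11) now follows from (2). ∎

The lower bound in (7) also gives $J(K_2)\ge G(B,K_2)$. Hence Gaussian inputs maximize $J(K_1)-\mu J(K_2)$ for $\mu\ge1$, which recovers the extremal inequality of [7].

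Apply the construction of $B$ to the i.i.d. $\mathcal N(0,S)$ prior. Then $1+\nu_i=1/\phi_i$, and we obtain a matrix $B^\circ$ with
$$0\preceq B^\circ\preceq S,\qquad g(S)-g(B^\circ)=2C_s. \tag{12}$$

**Corollary 1.** (MMSE Disturbance.) *Let $\beta\ge0$. Consider codes with equiprobable messages and time-averaged second moment matrix at most $S$. Require vanishing error probability at receiver 1 and $\limsup\operatorname{tr}E_2\le\beta$. For arbitrary $H$ and $H_0$, the supremum of the achievable rates is*
$$\frac12\max_{\substack{0\preceq B\preceq S\\ \operatorname{tr}e_2(B)\le\beta}}\min\big\{G(S,K_1),\ G(S,K_2)+G(B,K_1)-G(B,K_2)\big\}.$$

*Proof:* By Fano's inequality, twice the rate is at most $J(K_1)+o(1)$. Bound $J(K_1)$ by (8), and also by (11) together with (8). Passing to a convergent subsequence of the matrices $B$ gives the converse.

For achievability, superpose independent Gaussian codebooks with letter covariances $(1-\varepsilon)(S-B)$ and $(1-\varepsilon)B$. Give them rates below $\frac12\min_j[G(S,K_j)-G(B,K_j)]$ and $\frac12G(B,K_1)$, omitting a layer whose bound is zero. For small $\varepsilon$, receiver 1 decodes both layers and receiver 2 decodes the first [15].

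Receiver 2 subtracts the first layer and estimates the second linearly. Its error matrix is asymptotically at most $e_2(B)$. Decoding errors contribute $o(1)$ if the decoder outputs only words of norm $O(\sqrt n)$. ∎

## V. Optimization of the MMSE Difference

Throughout this section $K_2\not\preceq K_1$, so $C_s>0$. Define
$$L(\mu)=\max_{0\preceq B_2\preceq B_1\preceq S}\Big\{\operatorname{tr}A_1e_1(B_1)-\operatorname{tr}A_2e_2(B_2)+\mu\big[g(B_1)-g(B_2)\big]\Big\},$$
$$V_G=\min_{\mu\ge0}L(\mu). \tag{13}$$
The minimum exists, because the choice $(B_1,B_2)=(S,B^\circ)$ and (12) give
$$L(\mu)\ge L(0)-\operatorname{tr}A_2e_2(S)+2\mu C_s,\qquad L(0)=\operatorname{tr}A_1e_1(S). \tag{14}$$

### A. Priors Built from Codes

**Lemma 3.** *Let $(U,X)$ be a single-letter pair, where $X$ has mean zero, finite fourth moment and $\operatorname{Cov}(X)\preceq S$. If $I(U;Y_{K_2})>I(U;Y_{K_1})$, then*
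$$V\ge\operatorname{tr}A_1\mathbb E[\operatorname{Cov}(X|Y_{K_1})]-\operatorname{tr}A_2\mathbb E[\operatorname{Cov}(X|U,Y_{K_2})].$$

*Proof:* By scaling $X$ slightly and using continuity in $K$, we may assume $\operatorname{Cov}(X)\prec S$. Write $J^\circ$ and $E^\circ$ for the single-letter quantities of $X$. Put $K_\varepsilon=K_1+\varepsilon A_1$, and choose $\varepsilon>0$ and $R$ with
$$I(U;Y_{K_\varepsilon})<R<I(U;Y_{K_2}).$$
Draw a codebook $\mathcal C$ of $M=e^{nR+o(n)}$ words with i.i.d. $P_U$ letters. Pick a word uniformly and pass it through $P_{X|U}$ letter by letter. Each codebook defines a prior. We first average over $\mathcal C$.

*Receiver 2.* The word can be decoded with vanishing error probability. Apply a bounded truncation of $\mathbb E[X|U,Y_{K_2}]$ to the decoded word. By the fourth moment assumption, decoding errors contribute $o(1)$. Removing the truncation gives
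$$\limsup_n\mathbb E_{\mathcal C}\operatorname{tr}A_2E_2\le\operatorname{tr}A_2\mathbb E[\operatorname{Cov}(X|U,Y_{K_2})].$$

*Receiver 1.* Fix $\zeta>0$, and choose $M$ so that the codebook splits into subcodes of size $\lceil e^{n(I(U;Y_{K_\varepsilon})-\zeta)}\rceil$. Given the subcode, the word can be decoded from $Y_{K_\varepsilon}$. Fano's inequality and the chain rule give
$$\mathbb E_{\mathcal C}J(K_\varepsilon)\ge J^\circ(K_\varepsilon)-2\zeta-o(1).$$
The input averaged over $\mathcal C$ is i.i.d., so $\mathbb E_{\mathcal C}J(K_1)\le J^\circ(K_1)$. For each codebook, (7) gives $J(K_\varepsilon)-J(K_1)\le\varepsilon\operatorname{tr}A_1E_1$. Therefore
$$\liminf_n\mathbb E_{\mathcal C}\operatorname{tr}A_1E_1\ge\frac{J^\circ(K_\varepsilon)-J^\circ(K_1)-2\zeta}{\varepsilon}\ge\operatorname{tr}A_1E^\circ(K_\varepsilon)-\frac{2\zeta}\varepsilon,$$
where the last step uses the I-MMSE relationship.

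*Covariance.* Given $\mathcal C$, the second moment matrix of the input is an average of $M$ independent matrices. Its mean squared Frobenius distance from $I_n\otimes\operatorname{Cov}(X)$ is $O(n^2/M)$. Thus the prior belongs to $\mathcal M_n$ with probability tending to one.

The objective is bounded in $L^2$ as a function of $\mathcal C$. Some codebook therefore gives a prior in $\mathcal M_n$ whose objective is at least the average minus $o(1)$. Let $n\to\infty$, then $\zeta\to0$, then $\varepsilon\to0$. ∎

Applying the lemma to blocks of independent letters allows time sharing with rational weights. The information inequality then needs to hold only on average over the block.

**Theorem 3.** *For all $A_1,A_2\succeq0$, we have $V\ge V_G$.*

*Proof:* Let $U\sim\mathcal N(0,B_1-B_2)$, and let $X-U\sim\mathcal N(0,B_2)$ be independent of $U$. For this pair, the right side in Lemma 3 and twice the information advantage of receiver 2 are
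$$\Theta=\operatorname{tr}A_1e_1(B_1)-\operatorname{tr}A_2e_2(B_2),\qquad \Gamma=g(B_1)-g(B_2).$$
Let $\mathcal K\subset\mathbb R^2$ be the convex hull of all such pairs $(\Theta,\Gamma)$. It is compact, and by (12) it contains a point with $\Gamma>0$. Linear duality gives
$$V_G=\max\{\Theta:(\Theta,\Gamma)\in\mathcal K,\ \Gamma\ge0\}.$$
The maximizer can be approximated by rational mixtures with $\Gamma>0$, to which Lemma 3 applies. ∎

### B. Parallel Channels

Let $K_1=\operatorname{diag}(a_i)$, $K_2=\operatorname{diag}(b_i)$ and $S=\operatorname{diag}(s_i)$, with $b_i>a_i$ for at least one $i$. Then
$$2C_s=\sum_{i:\,b_i>a_i}\log\frac{1+b_is_i}{1+a_is_i}.$$
Let $\mathcal R$ be the convex set of pairs $(x,y)\in\mathbb R^d\times\mathbb R^d$ that satisfy
$$0\le x_i\le \frac{s_i}{1+a_is_i},\qquad 0\le y_i\le \frac{s_i}{1+b_is_i},$$
and
$$\sum_{i:\,a_i>b_i}\left[\log\frac{1}{\big(1-(a_i-b_i)x_i\big)\big(1+(a_i-b_i)y_i\big)}\right]^+\le2C_s. \tag{15}$$

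**Theorem 4.** (Exact Tradeoff for Parallel Channels.)

1) *For every $n$ and every prior in $\mathcal M_n$, the diagonals of $(E_1,E_2)$ belong to $\mathcal R$. The input may be dependent across time and across subchannels.*
2) *For diagonal weights $A_1,A_2\succeq0$,*
$$V=V_G=\max_{(x,y)\in\mathcal R}\sum_i\big[(A_1)_{ii}x_i-(A_2)_{ii}y_i\big].$$
3) *For every $(x,y)\in\mathcal R$ and $\varepsilon>0$, some prior in some $\mathcal M_n$ has $(E_1)_{ii}\ge x_i-\varepsilon$ and $(E_2)_{ii}\le y_i+\varepsilon$ for all $i$.*

*Proof:* The bounds on individual coordinates follow from (8). Fix a set $\mathcal T\subseteq\{i:a_i>b_i\}$, and choose diagonal matrices as follows.

- On $\mathcal T$, both $K_-$ and $K'$ have entries $b_i$.
- Off $\mathcal T$, the entries of $K_-$ are $a_i$ and those of $K'$ are $\max(a_i,b_i)$.
- All entries of $K_+$ are $\max(a_i,b_i)$.

These satisfy the hypotheses of Theorem 1, and $G(S,K')-G(S,K_-)=2C_s$. Moreover, $\psi(E_2)\le G(E_2,K_+-K')$ by (2). Hadamard's inequality, applied to both sides of (10), gives
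$$-\sum_{i\in\mathcal T}\log\big(1-(a_i-b_i)x_i\big)\le\sum_{i\in\mathcal T}\log\big(1+(a_i-b_i)y_i\big)+2C_s.$$
Maximizing over $\mathcal T$ proves 1).

Given $(x,y)\in\mathcal R$, choose $u_i,v_i\in[0,s_i]$ with
$$x_i=\frac{u_i}{1+a_iu_i},\qquad y_i=\frac{v_i}{1+b_iv_i}. \tag{16}$$
Take diagonal $B_1,B_2$ with entries $(u_i,\min(u_i,v_i))$ when $a_i>b_i$, and $(s_i,0)$ otherwise. Then $g(B_1)-g(B_2)$ is the right side of (15) minus its left side, so it is nonnegative. Also $e_1(B_1)_{ii}\ge x_i$ and $e_2(B_2)_{ii}\le y_i$. Hence every $L(\mu)$ is at least the objective at $(x,y)$. Part 1) and Theorem 3 now prove 2).

The set of pairs that can be approached as in 3) is closed. It is convex by concatenation, and it is stable under decreasing $x$ and increasing $y$. A point of $\mathcal R$ outside this set would be strictly separated from it by nonnegative weights, contradicting 2). ∎

In (16), $u_i$ and $v_i$ are the variances of the Gaussian priors that match the two MMSEs on subchannel $i$. Ordinary single crossing would say that $u_i\le v_i$ whenever $a_i>b_i$. The $i$th term of (15) equals
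$$\left[\log\frac{1+a_iu_i}{1+b_iu_i}-\log\frac{1+a_iv_i}{1+b_iv_i}\right]^+,$$
which is positive exactly when that inequality fails. Thus a pattern of violations is attainable if and only if its total size is within the secrecy capacity.

### C. General MIMO Channels

**Lemma 4.** *Let $\mu>0$, and let $(B_1,B_2)$ attain $L(\mu)$. Then $V\le L(\mu)$ if either*

(a) $A_1\preceq\mu(K_1+K_1B_1K_1)$; *or*

(b) *some $W\succeq0$ satisfies $D+De_2(S)D\preceq W\preceq K_1+K_1SK_1$ and $\mu W\prec A_1$.*

*Proof:* We construct channels for which (10) is tangent to the objective.

*Step 1: optimality conditions.* Put $T_j=(I+B_jK_j)^{-1}$. The feasible set in $L(\mu)$ is convex and has nonempty interior. Hence there are multipliers $M,M_S,M_0\succeq0$ with
$$\mu^{-1}T_1^TA_1T_1+\Omega_2(B_1)-\Omega_1(B_1)+M=M_S, \tag{17}$$
$$\mu^{-1}T_2^TA_2T_2+\Omega_2(B_2)-\Omega_1(B_2)+M=M_0, \tag{18}$$
$$M(B_1-B_2)=0,\qquad M_S(S-B_1)=0,\qquad M_0B_2=0.$$
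In case (a), set $W=A_1/\mu$. In case (b), equations (4) and (17) give $M_S\succ0$, so $B_1=S$.

*Step 2: auxiliary channels.* Set $K_+=K_1+M_0$. Since $M_0B_2=0$,
$$\Omega(B_2,K_+)=\Omega_1(B_2)+M_0,\qquad G(B_2,K_+)=G(B_2,K_1). \tag{19}$$

By (18), the matrix $\Omega_2(B_2)+M$ lies between $\Omega_2(B_2)$ and $\Omega(B_2,K_+)$. It therefore equals $\Omega(B_2,K')$ for some $K'$ with $K_2\preceq K'\preceq K_+$. From $M(B_1-B_2)=0$ and (3),
$$\Omega(B_1,K')=\Omega_2(B_1)+M,\qquad G(B_1,K')-G(B_2,K')=G(B_1,K_2)-G(B_2,K_2). \tag{20}$$

In both cases $0\preceq W\preceq K_1+K_1B_1K_1$. By (4), there is a matrix $K_-$ with $0\preceq K_-\preceq K_1$ and
$$\Omega(B_1,K_-)=\Omega_1(B_1)-T_1^TWT_1. \tag{21}$$

Consider $N=\Omega(B_1,K')-\Omega(B_1,K_-)$. In case (a), $N=M_S$. In case (b), $N=M+T_1^T(W-D-De_2(S)D)T_1$ and $B_1=S$. In both cases $N\succeq0$ and $N(S-B_1)=0$. Thus $K_-\preceq K'$, and (3) gives
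$$G(S,K')-G(S,K_-)=G(B_1,K')-G(B_1,K_-). \tag{22}$$
All hypotheses of Theorem 1 now hold.

*Step 3: tangency.* Put $E_j^*=e_j(B_j)$. By (2),
$$\varphi(e_1(B))=G(B,K_1)-G(B,K_-),\qquad \psi(e_2(B))=G(B,K_+)-G(B,K').$$
Differentiate the first identity at $B_1$ and the second at $B_2$. Using (18), (19) and (21), we obtain
$$\nabla\varphi(E_1^*)=W,\qquad\nabla\psi(E_2^*)=A_2/\mu.$$
Equations (19), (20) and (22) give
$$\psi(E_2^*)+G(S,K')-G(S,K_-)-\varphi(E_1^*)=g(B_1)-g(B_2).$$
Since $\varphi$ is convex and $\psi$ is concave, (10) implies for every prior that
$$\mu\operatorname{tr}W(E_1-E_1^*)-\operatorname{tr}A_2(E_2-E_2^*)\le\mu\big[g(B_1)-g(B_2)\big].$$

Finally, $\operatorname{tr}A_1(E_1-E_1^*)\le\mu\operatorname{tr}W(E_1-E_1^*)$. This is an equality in case (a). In case (b), it follows from $E_1\preceq e_1(S)=E_1^*$ and $A_1\succeq\mu W$. Rearranging proves the lemma. ∎

**Theorem 5.** (Exact Value for MIMO Pairs.) *Let $A_1\succ0$ and $A_2\succeq0$. Then $V=V_G$ under either of the following conditions:*

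1) *for some $t>0$, $\ D+De_2(S)D\preceq tA_1\preceq K_1$; or*
2) $\big(\operatorname{tr}A_2e_2(S)\big)(K_1+K_1SK_1)\prec2C_sA_1$.

*In particular, the long-block limit of (1) equals $V_G$ in each of these cases:*

- *$K_1\succ0$ has condition number $\kappa$ and $K_2\succeq\frac{\kappa}{\kappa+1}K_1$, with $S$ and $\lambda$ arbitrary;*
- *$\lambda\,\operatorname{tr}e_2(S)\,\|K_1+K_1SK_1\|<2C_s$, with no further condition on the channels.*

*Proof:* Let $\mu$ attain the minimum in (13). By Theorem 3, it suffices to show that $V\le L(\mu)$. If $\mu=0$, this follows from (8). Suppose that $\mu>0$.

Under condition 1), case (a) of Lemma 4 applies if $\mu\ge1/t$. If $\mu<1/t$, case (b) applies with $W=tA_1$.

Under condition 2), we use $L(\mu)\le L(0)$ and (14) to get $2\mu C_s\le\operatorname{tr}A_2e_2(S)$. Case (b) then applies with $W=K_1+K_1SK_1$. Its lower bound on $W$ follows from (4) and $\Omega_2(S)\succeq0$.

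For the first special case, $e_2(S)\preceq K_2^{-1}$ gives
$$D+De_2(S)D\preceq K_1K_2^{-1}K_1-K_1\preceq K_1/\kappa.$$
So condition 1) holds with $A_1=I$ and $t$ equal to the smallest eigenvalue of $K_1$. The second special case is condition 2) with $A_1=I$ and $A_2=\lambda I$. ∎

Suppose instead that the error at receiver 1 is measured on its noiseless signal $HX$, so that $A_1=K_1\succ0$. The same computation shows that $K_2\succeq K_1/2$ suffices. In that case the formula is exact whenever receiver 2 is at most 3 dB weaker in every direction.

### D. Gaussian Codebooks Are Not Always Enough

**Theorem 6.** *There are $2\times2$ matrices $H,H_0,S$ such that, for all sufficiently large $\lambda$, the long-block limit of (1) is strictly greater than $V_G$. This remains true if $V_G$ is computed over blocks of any length and normalized per letter.*

*Proof:* We use weights $A_1=A\succ0$ and $A_2=\lambda A$. The change of variables $X\mapsto A^{1/2}X$ converts them to the weights in (1).

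Take $S=K_1=I$, so that $\rho_1=I/2$ in the notation of Lemma 2. For $\alpha\ge1$ and small $\zeta\ge0$, set
$$R=\begin{pmatrix}-\frac18-\zeta&\frac14\\[2pt] \frac14&0\end{pmatrix},\qquad Q=\begin{pmatrix}\alpha&0\\0&1/\alpha\end{pmatrix},\qquad a=Q-R,\qquad A=4a.$$
Let $\rho_2=\rho_1+R$ and $K_2=\rho_2(I-\rho_2)^{-1}$. Then $a\succ0$ and $0\prec\rho_2\prec I$. Since $R$ is indefinite, $K_2\not\preceq K_1$. A determinant calculation gives
$$\eta:=G(I,K_1)-G(I,K_2)=\log(1+2\zeta).$$
For any prior, define
$$\mathcal L=\operatorname{tr}A\big(e_1(I)-E_1\big)+J(K_1)-J(K_2)-\eta.$$

*Step 1: $\mathcal L\ge0$ for every Gaussian prior in $\mathcal M_n$.* Extend $R$, $Q$ and $a$ by tensoring with $I_n$. Write the covariance as $I+C$, where $-I\preceq C\preceq0$, and put $T=C(I+C/2)^{-1}$. The error matrix at receiver 1 is $I/2+T/4$, and
$$n\mathcal L=-\operatorname{tr}QT+\operatorname{tr}RT-\log\det(I+RT).$$
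Comparing eigenvalues gives $C-T\succeq T^2/4$. Since $\operatorname{tr}QC\le0$, it follows that
$$-\operatorname{tr}QT\ge\tfrac14\operatorname{tr}QT^2.$$

Every real matrix $\Xi$ with $\det(I+\Xi)>0$ satisfies
$$\log\det(I+\Xi)\le\operatorname{tr}\Xi+\tfrac12\|\Xi\|_F^2,$$
as one sees by applying $\log\det P\le\operatorname{tr}(P-I)$ to $P=(I+\Xi)^T(I+\Xi)$. Take $\Xi=Q^{-1/4}RTQ^{1/4}$, which is similar to $RT$. We have
$$\|Q^{-1/4}RQ^{-1/4}\|\le\tfrac12,\qquad \|Q^{1/4}TQ^{1/4}\|_F^2\le\operatorname{tr}QT^2.$$
Hence $\|\Xi\|_F^2\le\frac14\operatorname{tr}QT^2$, and $n\mathcal L\ge\frac18\operatorname{tr}QT^2\ge0$.

By (2), we also have $-g(B_2)\le\operatorname{tr}De_2(B_2)$. Therefore, whenever $\lambda A\succeq D$,
$$V_G\le L(1)\le\operatorname{tr}Ae_1(I)-\eta. \tag{23}$$
The same argument applies to blocks of any length.

*Step 2: $\mathcal L<0$ for a non-Gaussian prior.* Set $\zeta=0$ and $k=300$. By Lemma 2, the second variation of $\mathcal L$ along a symmetric $k$-tensor $F$ is $2^{-k}$ times
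$$2k\langle F,(a\otimes I^{\otimes(k-1)})F\rangle+\langle F,(I+2R)^{\otimes k}F\rangle-\|F\|^2. \tag{24}$$

Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors, and let $F_0=\mathbf e_2^{\otimes k}$. Let $F_2$ be the normalized sum of the $\binom k2$ basis tensors with exactly two factors $\mathbf e_1$. Since $(I+2R)\mathbf e_2=\mathbf e_2+\mathbf e_1/2$,
$$\langle F_0,(I+2R)^{\otimes k}F_0\rangle=1,\qquad \langle F_2,(I+2R)^{\otimes k}F_0\rangle=\frac14\binom k2^{1/2}.$$
The form $k\langle\cdot,(a\otimes I^{\otimes(k-1)})\,\cdot\rangle$ equals $k/\alpha$ on $F_0$ and $2\alpha+O(1)$ on $F_2$, and its cross term vanishes. For $F=F_0+(\beta/\alpha)F_2$, expression (24) is therefore
$$\frac1\alpha\left[2k+4\beta^2+\frac\beta2\binom k2^{1/2}\right]+O(\alpha^{-2}).$$
At $\beta=-\binom k2^{1/2}/16$, the bracket equals $2k-\binom k2/64<0$. Fix a large $\alpha$. Lemma 2 then supplies a prior $P^*$ with mean zero, identity covariance, finite fourth moment and $\mathcal L<0$.

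*Step 3: coding.* For $P^*$, write
$$\ell=\operatorname{tr}A\big(e_1(I)-E_1\big)\ge0,\qquad \Gamma=\eta+J(K_2)-J(K_1).$$
At $\zeta=0$ we have $\Gamma>\ell$ and $\eta=0$. By continuity, a small $\zeta>0$ gives $\Gamma>\ell$ and $0<\eta<\Gamma$. Choose a rational $\theta\in(0,1)$ with
$$\theta\ell<\eta<\theta\Gamma.$$

Use $P^*$ on a fraction $\theta$ of the letters and $\mathcal N(0,I)$ on the rest, with $U=X$. Twice the average information advantage of receiver 2 is $\theta\Gamma-\eta>0$. Lemma 3 gives, for every $\lambda$,
$$V\ge\operatorname{tr}Ae_1(I)-\theta\ell>\operatorname{tr}Ae_1(I)-\eta.$$
Comparison with (23) completes the proof. ∎

## VI. Conclusion

When receiver 2 is not degraded, single crossing is replaced by inequality (10). For parallel channels with a diagonal covariance constraint, this inequality gives the exact long-block tradeoff, with the secrecy capacity measuring the permitted violation. For noncommuting channels, it gives the exact long-block value of (1) under the conditions of Theorem 5. In both cases, asymptotically least favorable priors are built from Gaussian codebooks and independent Gaussian noise. The integrated form of the property, Theorem 2, needs no condition on the channels.

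Two questions remain open. We have not determined $V$ for all noncommuting pairs, and Theorem 6 shows that (13) cannot be the general answer. We have also not determined $V_n$ at finite $n$ for non-degraded pairs, where Proposition 1 excludes nondegenerate Gaussian maximizers for $\lambda>0$.
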